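# LIMIT CYCLES OF THE ITERATIVE SCALING PROCEDURE FOR ARBITRARY PERIODIC SCHEDULES

Claude

*Autonomous unpublished manuscript*

Deming and Stephan [7] proposed fitting a table to given totals by rescaling all its rows, then all its columns, and so on in turn. This is the iterative scaling procedure (ISP), also known as iterative proportional fitting or Sinkhorn's algorithm. Sinkhorn and Knopp [14] settled its convergence in the doubly stochastic case. For general totals Pretzel [12, Theorem 1] showed that it converges exactly when the problem is feasible, that is, when some matrix has these totals and vanishes wherever the initial matrix does. He also showed that the limit has the largest feasible pattern. Moreover, deleting the vanishing cells in advance leaves the limit unchanged and makes the initial matrix diagonally equivalent to it. This is the theorem we extend.

Two kinds of generalization are known. For feasible problems the constraints may be imposed in any cyclic order, by a theorem of Csiszár [6]. For infeasible problems with the usual alternation of rows and columns, Gietl and Reffel [9] proved that the even and the odd iterates converge separately. The two limits were described by Aas [1], Brossard and Leuridan [3], and Baradat and Ventre [2], and [3] carries the deletion theorem over to this case. Rates are also known for the alternating procedure. In the feasible case Wang [15] proved that the error in the totals is $O(1/k)$, which matches a lower bound of Qu, Galichon, Gao and Ugander [13] when some cell vanishes. In [16] Wang comes within a logarithmic factor of this rate without feasibility.

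Each of these results assumes either feasibility or strict alternation. If the rows and columns of an infeasible problem are visited in some other order, we have an instance of the multiplicative algebraic reconstruction technique (MART) with inconsistent data. Byrne [4] records the existence of a limit cycle for MART as observed but unproved. The description in [1, 3] cannot simply be transferred: an example at the end of this paper shows that the set of vanishing cells may now depend on the values of the entries, and not only on their pattern.

We show that, for finite matrices, both assumptions can be dropped together. Let the rows and columns be rescaled in any periodic order. Some may be omitted, and others may be visited several times in a period, with different positive totals on different visits. Then the procedure always tends to a limit cycle. We characterize the cycle, prove the deletion theorem for it, and show that the error is either geometrically small or of exact order $1/k$ (Theorem 1).

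The proof rests on an inequality for schedules that need not be periodic (Theorem 2). If the gaps between visits are bounded, and the totals are bounded above and away from zero, a perturbation has only a bounded effect when summed over all future time. After normalization the constant does not depend on the matrix. Finally we take the steps to be independent and identically distributed, with totals bounded in the same way, and prove convergence in distribution, again without feasibility (Theorem 3).

The closest work in method is [3], where the alternating procedure is studied through products of stochastic matrices. Related bounds for averaging processes are due to Hendrickx and Tsitsiklis [10] and Chazelle [5]. The product theorem used in [3] needs a diagonal bounded below and comparable entries in symmetric positions, and both fail when a single row is rescaled. We argue instead with the voter model of Holley and Liggett [11], whose connection with averaging is classical.

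Throughout, matrices are real, non-negative and of one fixed size. A *line* is a row or a column, and $N$ is the number of lines. The norm $\|\cdot\|$ of an array is the sum of the absolute values of its entries. The *pattern* of a matrix is its set of non-zero cells, which we also regard as a bipartite graph on the lines.

A *step* $(v,s)$ multiplies the line $v$ by the factor that makes its sum equal to the *target* $s>0$. A *schedule* is a sequence of steps $(v_t,s_t)$, $t\geq1$. The lines that occur in it are *fitted*, and the others are *free*. A matrix $A$ is *admissible* if none of its fitted lines is zero. The schedule then produces a *run* $A=A^{(0)},A^{(1)},A^{(2)},\ldots$.

A *multiplier vector* is a real function $z$ on the lines that vanishes on the free lines. For the cell $e$ in row $i$ and column $j$ we put $z(e)=z(i)+z(j)$, and we let $M[z]$ be the matrix with entries $M(e)\exp z(e)$. The matrices $M[z]$ are called *equivalent* to $M$, and they form the *class* of $M$. If no line is free this is diagonal equivalence.

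Suppose that the schedule has period $T$, and let $\Phi(M)$ be the result of applying its first $T$ steps to $M$. Then
$$\Phi(M)=M[\ell_M],$$
where $\ell_M(v)$ is the logarithm of the product of the factors applied to $v$ in these steps. Both $\ell_M$ and $\Phi(M)$ are smooth functions of the admissible matrix $M$. We call $\ell_M(e)$ the *growth rate* of the cell $e$ at $M$. It is defined even if $M(e)=0$.

Our main result is the following.

THEOREM 1. *Let any schedule of period $T$ and any admissible matrix $A$ be given.*

(i) *The sequence $\Phi^k(A)$ converges to an admissible matrix $Q$ with $\Phi(Q)=Q$. Thus the run from $Q$ is periodic, and $A^{(t)}-Q^{(t)}\to0$.*

(ii) *$Q$ is the only admissible matrix in the closure of the class of $A$ which is fixed by $\Phi$ and at which no cell of the pattern of $A$ has positive growth rate.*

(iii) *Let $A'$ agree with $A$ on the pattern of $Q$ and be zero elsewhere. Then $A'$ is equivalent to $Q$, and $\Phi^k(A')\to Q$ at least geometrically.*

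(iv) *If every cell that is non-zero in $A$ and zero in $Q$ has negative growth rate at $Q$, then $\Phi^k(A)\to Q$ at least geometrically. Otherwise there are $c,C>0$, depending on $A$ and the schedule, such that*
$$c/k\leq\|\Phi^k(A)-Q\|\leq C/k\qquad(k\geq1).$$

(v) *The whole run converges if and only if there is a matrix $B$, with pattern contained in that of $A$, whose line $v_t$ has sum $s_t$ for every $t$. In that case $Q$ is such a matrix, and its pattern contains that of every other.*

For the schedule that fits all rows and then all columns, (iii) and (v) give Pretzel's theorem, and (i) gives that of Gietl and Reffel. Part (v) is known in substance [6, 12] and is included to complete the picture.

We deduce Theorem 1 from the following inequality.

THEOREM 2. *Suppose that every fitted line occurs among any $T$ consecutive terms of $(v_t)$. Let $A$ and $\tilde A=A[z]$ be admissible, with entries at most $1$. Apply the schedule $(v_t,s_t)$ to $A$ and the schedule $(v_t,\tilde s_t)$ to $\tilde A$, where all targets lie in $[\alpha,1]$ and $\alpha>0$. Then*
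$$\sum_{t\geq0}\|A^{(t)}-\tilde A^{(t)}\|\leq C\Big(\|z\|+\sum_{t\geq1}|\log(\tilde s_t/s_t)|\Big),\tag{1}$$
*where $C$ depends only on $N$, $T$ and $\alpha$.*

The upper bound $1$ is only a normalization, since dividing the initial matrix and all targets by a constant divides the run by that constant.

Consider any run with initial entries at most $1$ and targets in $[\alpha,1]$. Let $a_t(x,y)=a_t(y,x)$ be the entry of $A^{(t)}$ in which the lines $x$ and $y$ cross, and let it be zero if both are rows or both are columns. No entry ever exceeds $1$, so every factor applied is at least $\kappa=\alpha/N$. Hence
$$\kappa\,a_{t-1}(x,y)\leq a_t(x,y)\leq1.\tag{2}$$
If we write $A^{(t)}=M[z_t]$ for a fixed matrix $M$ of the class, then step $t$ changes only the coordinate $v_t$, by the rule
$$z_t(v_t)=\log s_t-\log\sum_yM(v_t,y)\exp z_{t-1}(y).\tag{3}$$

We attach to the run a *voter process*. At some time $t_0\geq0$ one fitted line is black and all other lines are white. At each step $t>t_0$ the line $v_t$ chooses a line $y$ with probability
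$$p_t(y)=a_t(v_t,y)/s_t,$$
independently of earlier choices, and takes the colour of $y$. Let $S_t$ be the set of black lines after step $t$. Free lines always remain white. For a set $S$ of lines put
$$h_t(S)=\sum_{x\in S,\ y\notin S}a_t(x,y),$$
so that $h_t(S)\leq N^2$. We have
$$a_t(v_t,y)\leq p_t(y)\leq a_t(v_t,y)/\alpha.\tag{4}$$
In particular, if $S_{t-1}=S$, then step $t$ changes a colour with probability at most $h_t(S)/\alpha$. We write
$$Z_t=\sum_{u\geq t}h_u(S_u).$$

PROPOSITION 1. *Suppose that $\mathbb E Z_{t_0}\leq C$ for all voter processes attached to runs of the kind allowed in Theorem 2. Then* (1) *holds with this $C$.*

*Proof.* For $0\leq\lambda\leq1$ consider the run from $A[\lambda z]$ with targets $s_t^{1-\lambda}\tilde s_t^{\lambda}$. Its initial entries are at most $1$ and its targets lie in $[\alpha,1]$. Write its terms as $A[z_t]$, with $z_0=\lambda z$, and let $a_t$ and $p_t$ refer to this run. Put $w_t=\partial z_t/\partial\lambda$ on rows and $w_t=-\partial z_t/\partial\lambda$ on columns. For a row $i$ and a column $j$,
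$$\frac{\partial}{\partial\lambda}a_t(i,j)=a_t(i,j)\big(w_t(i)-w_t(j)\big).$$
Differentiating (3) gives
$$w_t(v_t)=\sum_yp_t(y)w_{t-1}(y)\pm\log(\tilde s_t/s_t),$$
while the other coordinates do not change at step $t$.

So $w$ is a linear combination of solutions $w^*$ of the homogeneous recursion, each of which is zero before some time $t_0$ and starts then as the indicator of one fitted line. The absolute values of the coefficients add up to the bracket in (1).

For such a solution $w^*_t(x)=\Pr(x\in S_t)$, because the two sides have the same initial values and satisfy the same recursion. Therefore $|w^*_t(i)-w^*_t(j)|$ is at most the probability that $i$ and $j$ differ in colour, and
$$\sum_{t\geq t_0}\sum_{i,j}a_t(i,j)\,|w_t^*(i)-w_t^*(j)|\leq\mathbb EZ_{t_0}\leq C.$$
Adding these estimates and integrating over $\lambda$ gives (1).

To bound the expectation we use a standard renewal argument.

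LEMMA 1. *Suppose that for every $t\geq t_1$ the conditional probability of $Z_t\leq D$, given the history up to time $t$, is at least $c>0$. Then $\mathbb EZ_{t_1}\leq(D+N^2)/c$.*

*Proof.* Divide the times from $t_1$ onwards into consecutive stretches, ending each as soon as the sum of its terms $h_u(S_u)$ exceeds $D$. A stretch contributes at most $D+N^2$. Each stretch begins at a stopping time, and with conditional probability at least $c$ it never ends. So the expected number of stretches is at most $1/c$.

The next proposition is the main step. The idea is that if appreciable weight accumulates between black and white lines, then the black set has an appreciable chance of shrinking, and it cannot shrink more than $N$ times in succession.

PROPOSITION 2. *Under the hypotheses of Theorem 2, $\mathbb EZ_{t_0}$ is bounded in terms of $N$, $T$ and $\alpha$.*

*Proof.* Put $\theta_0=\kappa^T$ and $L=NT$. We consider only times $t\geq\max(t_0,T)$, since earlier times contribute at most $TN^2$. Every fitted line has then been visited within the last $T$ steps, so by (2) its sum is at least $\alpha\kappa^{T-1}$. Hence
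$$\text{every fitted line of }A^{(t)}\text{ has an entry at least }\theta_0.\tag{5}$$
Call a set $S$ *$\theta$-anchored at time $t$* if for every fitted line $x$ there is a line $y$ with $a_t(x,y)\geq\theta$, such that $x$ and $y$ are both in $S$ or both outside $S$.

We first describe a way of steering the process. Let $\Gamma$ be a graph on the lines in which no fitted line is isolated and every edge $xy$ has $a_t(x,y)\geq\theta$. If a component contains free lines, take the set of these as its root. Otherwise take any one edge as its root, and let the two ends point to each other. Let every other fitted line point to a neighbour nearer to the root. A step is *obedient* if its line chooses the line to which it points.

By (2) and (4), each of the $L$ steps after time $t$ is obedient with probability at least $\theta\kappa^L$. Suppose that all are. After $T$ steps each root has a single colour, which it keeps, and every further $T$ steps carry this colour one edge further from the root. So at time $t+L$ each component has a single colour.

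By (5) we may apply this to the graph of all entries at least $\theta_0$. Thus, whatever $S_t$ may be, the set $S_{t+L}$ is $\theta_0\kappa^L$-anchored at time $t+L$ with probability at least $(\theta_0\kappa^L)^L$. In view of Lemma 1 it remains to prove the following claim.

*For each $n\leq N$ and $0<\theta\leq\theta_0$ there are $D,c>0$, depending only on $n,\theta,N,T,\alpha$, with this property: if $S_t=S$ has at most $n$ elements and is $\theta$-anchored at time $t$, then $Z_t\leq D$ with conditional probability at least $c$.*

We use induction on $n$, for all $\theta$ at once. If $n=0$ then $Z_t=0$. For $n>0$, keep $S$ fixed and put $g_u=h_u(S)$ and $\eta=\theta_0/2$. The numbers $g_u$ are not random, and $\eta\leq\alpha/2$. If $\sum_{u\geq t}g_u\leq\eta$, then with probability at least $1/2$ no colour ever changes, and in that event $Z_t\leq\eta$. Otherwise let $\tau$ be the first time at which
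$$g_t+\cdots+g_\tau>\eta.$$

Let $t\leq u\leq\tau$. Then $S$ is $\kappa\theta$-anchored at time $u$. For $u=t$ this follows from the hypothesis. For $u>t$ we have $g_{u-1}<\theta_0$, so $S$ is $\theta_0$-anchored at time $u-1$ by (5), and we apply (2). Furthermore, with probability at least $\kappa\theta/2$ no colour changes in steps $t+1,\ldots,u$. Indeed, the steps before $u$ produce a change with probability at most $\eta/\alpha\leq1/2$, and at step $u$ a line of the same colour is then chosen with probability at least $\kappa\theta$.

For each such $u$ with $g_u>0$ we define an event $G_u$. Choose $x\in S$ and $y\notin S$ with $a_u(x,y)\geq g_u/N^2$. Let $\Gamma$ consist of those entries of $A^{(u)}$ that are at least $\kappa\theta$ and do not join $S$ to its complement. The component $W$ of $x$ lies in $S$, so it contains no free line. Take an edge $xx'$ as its root, and define all pointers as above.

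The line $x$ is visited during $(u,u+T]$ and $x'$ is visited during $(u+T,u+2T]$. So there is a visit to $x$, at a time $u'\in(u,u+2T]$, such that the next visit to either $x$ or $x'$ is to $x'$ and takes place by time $u+2T$. Let $G_u$ be the event that no colour changes in steps $t+1,\ldots,u$, that $x$ chooses $y$ at step $u'$, and that all other steps in $(u,u+L]$ are obedient. By (2) and (4),
$$\Pr(G_u)\geq\tfrac12\kappa\theta\,(\kappa^{L+1}\theta)^{L-1}\,\kappa^Lg_u/N^2=c_1g_u,$$
say.

On $G_u$ the first change of colour occurs at step $u'$, when $x$ turns white. Then $x'$ copies $x$, and both stay white during the remaining obedient steps. Every line of $W$ is within distance $N-2$ of the root, so all of $W$ is white by time $u+2T+(N-2)T=u+L$. The other components keep their colours. Therefore $S_{u+L}=S\setminus W$. This set has fewer than $n$ elements. It is a union of components of $\Gamma$, so it is $\kappa^{L+1}\theta$-anchored at time $u+L$.

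Let $D',c'$ be the constants given by the induction hypothesis for $n-1$ and $\kappa^{L+1}\theta$. The event $G'_u=G_u\cap\{Z_{u+L}\leq D'\}$ has probability at least $c_1c'g_u$, and on it
$$Z_t\leq\eta+LN^2+D'.$$
On $G'_u$ the first change of colour after time $t$ falls in $(u,u+2T]$, so no outcome belongs to more than $2T$ of these events. Their union therefore has probability at least $c_1c'\eta/(2T)$. This proves the claim and the proposition.

Propositions 1 and 2 establish Theorem 2.

We turn to Theorem 1. The schedule is now periodic, and constants may depend on it and on $A$. By Theorem 2,
$$\sum_{k\geq0}\|\Phi^k(M)-\Phi^k(M[z])\|\leq C\|z\|,\tag{6}$$
where one constant serves for all admissible $M$ and $M[z]$ in a given bounded set, whatever their pattern. Let us call a matrix with the properties listed in (ii) an *equilibrium*.

PROPOSITION 3. *There is an equilibrium $Q$ such that $\Phi^k(M)\to Q$ for every $M$ in the class of $A$.*

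*Proof.* Taking $M=A$ and $z=\ell_A$ in (6) gives
$$\sum_k\|\Phi^{k+1}(A)-\Phi^k(A)\|<\infty.$$
So $\Phi^k(A)$ has a limit $Q$, and by (6) every matrix of the class gives the same limit. By (5), applied after normalization, $Q$ is admissible. Hence $\Phi(Q)=Q$ by continuity. If a cell in the pattern of $A$ had $\ell_Q(e)>0$, its entry would eventually be multiplied in each period by at least some fixed number greater than $1$. This is impossible because the run is bounded.

This proves (i). For uniqueness we show that every equilibrium is stable.

PROPOSITION 4. *Let $R$ be an equilibrium. There are $C_1\geq1$ and $\delta_*>0$ such that, if $M$ is in the class of $A$ and $\|M-R\|\leq\delta_*$, then*
$$\|\Phi^k(M)-R\|\leq C_1\|M-R\|\qquad(k\geq0).$$
*Consequently $R=Q$.*

*Proof.* Put $\delta=\|M-R\|$. Call a cell of the pattern of $A$ *decaying* if $\ell_R(e)<0$, and let $X^\circ$ denote a matrix $X$ with its decaying cells set to zero. Since $\Phi(R)=R$, the decaying cells are zero in $R$. Thus $M^\circ$ is admissible and $\|M^\circ-R\|\leq\delta$.

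On the pattern of $M^\circ$ we have $\ell_R(e)=0$, so
$$\Phi(M^\circ)=M^\circ[\ell_{M^\circ}-\ell_R].$$
The multiplier vector here has norm $O(\delta)$. By (6) the orbit of $M^\circ$ has total length $O(\delta)$, and therefore $\|\Phi^k(M^\circ)-R\|=O(\delta)$ uniformly in $k$.

Choose a bounded neighbourhood $U$ of $R$, consisting of admissible matrices, on which every decaying cell has growth rate at most $-\gamma<0$ and the $T$ factors of a period are bounded. Suppose that $\Phi^j(M)\in U$ for all $j<k$. Let $\mu_t$ be the sum of the decaying cells of $M^{(t)}$. Then $\mu_{jT}\leq\delta\exp(-\gamma j)$ for $j\leq k$, and so
$$\sum_{t\leq kT}\mu_t=O(\delta),$$
with a constant independent of $k$.

The matrices $(M^{(t)})^\circ$, $t\leq kT$, themselves form a run from $M^\circ$. It uses the lines $v_t$, with targets $\tilde s_t\in[s_t-\mu_t,s_t]$. Put $\tilde s_t=s_t$ for $t>kT$. For small $\delta$ we have $\tilde s_t\geq s_t/2$, and Theorem 2 gives
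$$\|\Phi^k(M)^\circ-\Phi^k(M^\circ)\|=O(\delta).$$
Together these estimates give $\|\Phi^k(M)-R\|\leq C_1\delta$, with $C_1\geq1$ independent of $k$ and $M$. If $\delta_*$ is small enough, this puts $\Phi^k(M)$ in $U$, and the inequality follows for all $k$ by induction.

Letting $k\to\infty$ gives $\|Q-R\|\leq C_1\delta$. As $R$ is in the closure of the class, $\delta$ can be taken arbitrarily small.

Thus (ii) is proved. Part (a) of the next lemma is Lemma 2 of [12], adapted to allow free lines.

LEMMA 2. *Let $R$ lie in the closure of the class of $A$.*

(a) *The matrix obtained from $A$ by deleting the cells outside the pattern of $R$ is equivalent to $R$.*

(b) *There is a multiplier vector $d$ with $d(e)=0$ on the pattern of $R$ and $d(e)\leq-1$ on the rest of the pattern of $A$.*

(c) *Every matrix $M$ that is equivalent to $R$ and sufficiently close to it has the form $R[z]$ with $\|z\|=O(\|M-R\|)$.*

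*Proof.* Let $\Lambda$ be the linear map that sends a multiplier vector $z$ to the family of numbers $z(e)$, for $e$ in the pattern of $R$. Let $J$ be a linear right inverse of $\Lambda$ on its range. Suppose that $A[z_n]\to R$. Then $\Lambda z_n$ tends to the family $\log(R(e)/A(e))$, which therefore lies in the range. This gives (a). The vectors $J\Lambda z_n$ are bounded, whereas $z_n(e)\to-\infty$ on the rest of the pattern of $A$. So for (b) we may take $d=z_n-J\Lambda z_n$ with $n$ large. For (c), apply $J$ to the family $\log(M(e)/R(e))$.

PROPOSITION 5. *Assertions* (iii) *and* (iv) *hold.*

*Proof.* We use Lemma 2 with $R=Q$, and write $M'$ for $M$ with the cells outside the pattern of $Q$ deleted. By (a), $A'$ is equivalent to $Q$, so $\Phi^k(A')\to Q$ by (6).

If $M$ is equivalent to $Q$ and near it, then (c) and (6) give
$$\sum_{k\geq0}\|\Phi^k(M)-Q\|\leq C_2\|M-Q\|$$
for some $C_2>1$. In particular, if $M$ is near enough, all its iterates stay in the neighbourhood where this estimate is valid. The tails $r_k=\sum_{j\geq k}\|\Phi^j(M)-Q\|$ then satisfy $r_k\leq C_2(r_k-r_{k+1})$. Hence
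$$\|\Phi^k(M)-Q\|\leq C_2(1-1/C_2)^k\|M-Q\|,\tag{7}$$
which proves (iii).

Next we prove the upper bound in (iv). Let $M$ be in the class of $A$, with $\|M-Q\|\leq\delta$, where $\delta>0$ is small. By (a) and (c), $M'[z]=Q$ for some $z$ of norm $O(\delta)$. Put
$$M^*=M[z+bd],\qquad b=\log(8C_1).$$
This matrix agrees with $Q$ on the pattern of $Q$, and its other entries add up to at most $2\delta\exp(-b)=\delta/(4C_1)$. By Proposition 4 its whole orbit stays within $\delta/4$ of $Q$. The vector $z+bd$ is bounded independently of $M$ and $\delta$, so (6) gives
$$\sum_k\|\Phi^k(M)-\Phi^k(M^*)\|\leq C_3,$$
with $C_3$ independent of $M$ and $\delta$. Some term with $k\leq4C_3/\delta$ is at most $\delta/4$, and for this $k$ we have $\|\Phi^k(M)-Q\|\leq\delta/2$.

Fix a small $\delta$ and repeat this argument with $\delta/2,\delta/4,\ldots$. We find that the orbit of $A$ comes within $2^{-n}\delta$ of $Q$ in $O(2^n)$ periods. By Proposition 4 it then stays within $C_12^{-n}\delta$. Thus $\delta_k=\|\Phi^k(A)-Q\|$ is $O(1/k)$.

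Finally, let $\varepsilon_k=\|\Phi^k(A)-\Phi^k(A)'\|$ be the sum of the vanishing cells. Choose $m$ with $C_2(1-1/C_2)^m\leq1/2$, and apply (7) to $\Phi^k(A)'$. Since $\Phi^m$ is Lipschitz near $Q$, we obtain
$$\delta_{k+m}\leq\tfrac12\delta_k+C\varepsilon_k\tag{8}$$
for large $k$. If all vanishing cells have negative growth rate at $Q$, then $\varepsilon_k$ tends to zero geometrically, and by (8) so does $\delta_k$.

Otherwise let $\zeta_k>0$ be the sum, in $\Phi^k(A)$, of the vanishing cells with $\ell_Q(e)=0$. Then
$$\zeta_{k+1}/\zeta_k=1+O(\delta_k)\to1.$$
The other vanishing cells decrease geometrically, so $\varepsilon_k=O(\zeta_k)$. Dividing (8) by $\zeta_{k+m}$ gives, for large $k$,
$$\delta_{k+m}/\zeta_{k+m}\leq\tfrac23\,\delta_k/\zeta_k+O(1).$$
Hence $\delta_k=O(\zeta_k)$. It follows that $\zeta_{k+1}=\zeta_k(1+O(\zeta_k))$, so the increments of $1/\zeta_k$ are bounded. Therefore $\delta_k\geq\zeta_k\geq c/k$.

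PROPOSITION 6. *Assertion* (v) *holds.*

*Proof.* If the run converges, its limit $Q$ meets every target, since each step recurs infinitely often. For the converse we follow the argument of [12]. Given $B$, put
$$f_t=\sum_{B(e)>0}B(e)\log A^{(t)}(e)-\|A^{(t)}\|.$$
This sequence is bounded above. If $\sigma_t$ is the sum of the line $v_t$ before step $t$, then
$$f_t-f_{t-1}=s_t\log(s_t/\sigma_t)-s_t+\sigma_t\geq0.$$
The increments tend to zero, so $\|A^{(t)}-A^{(t-1)}\|=|s_t-\sigma_t|\to0$. With (i) this shows that $A^{(t)}\to Q$. Since $f_t\geq f_0$ and the run is bounded, no cell with $B(e)>0$ tends to zero.

The proof of Theorem 1 is complete.

We now consider steps drawn at random. The gaps between visits are then unbounded, the sum of a line may become arbitrarily small, and (5) is no longer available. Here a line is called fitted if it has positive probability of being drawn.

THEOREM 3. *Let the steps $(v_t,s_t)$ be independent and identically distributed, with targets in $[\alpha,1]$, $\alpha>0$, and let each fitted line be drawn with probability at least $q>0$. Let $A$ be admissible, with entries at most $1$.*

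(i) *If $\tilde A=A[z]$ also has entries at most $1$, and the same steps are applied to both matrices, then*
$$\mathbb E\sum_{t\geq0}\|A^{(t)}-\tilde A^{(t)}\|\leq C\|z\|,$$
*where $C$ depends only on $N$, $q$ and $\alpha$.*

(ii) *$A^{(t)}$ converges in distribution to a random matrix $Q$, whose law depends on $A$ only through its class.*

(iii) *The pattern of $Q$ is almost surely constant. If $A'$ is obtained from $A$ by deleting the cells outside this pattern, then $A'$ is almost surely equivalent to $Q$, and the run from $A'$ has the same limiting law.*

The following lemma takes the place of (5). For an ordering $\pi$ of the fitted lines, let $M^\pi$ be the result of fitting each of them once, in the order $\pi$, with target $1$.

LEMMA 3. *There is $K\geq1$, depending only on $N$ and $\alpha$, with the following property. Let $M$ be admissible with entries at most $1$. Apply at most $N+1$ steps to fitted lines, with targets in $[\alpha,1]$, so that every fitted line is visited, and let $\pi$ be the order of first visits. Then the result lies entrywise between $K^{-1}M^\pi$ and $KM^\pi$.*

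*Proof.* We follow the distance, in the maximum norm, between the multiplier vectors of the two sequences of steps. A first visit is made in both sequences, and by (3) it increases the distance by at most $|\log\alpha|$. A repeated visit is made in only one sequence, and by (2) its factor lies between $\kappa$ and $(\alpha\kappa^N)^{-1}$. So we may take $K=(\alpha\kappa^N)^{-2(N+1)}$.

Given the steps, we define the voter process as before, with $t_0=0$. The history up to time $t$ now includes both the steps and the choices.

PROPOSITION 7. *Under the hypotheses of Theorem 3, $\mathbb EZ_0$ is bounded in terms of $N$, $q$ and $\alpha$.*

*Proof.* Let $m\leq N$ be the number of fitted lines. At any time, with probability at least $q^N$, the next $m$ steps visit them all and leave each with sum at least $\alpha\kappa^N$. By Lemma 1 it is therefore enough to prove the following claim.

*For each $n\leq N$ and $0<\theta\leq1$ there are $D,c>0$, depending only on $n,\theta,N,q,\alpha$, with this property: if $S_t=S$ has at most $n$ elements and all fitted lines of $A^{(t)}$ have sum at least $\theta$, then $Z_t\leq D$ with conditional probability at least $c$.*

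Again we use induction on $n$, the case $n=0$ being trivial. All probabilities are conditional on the history up to time $t$. Line sums never exceed $N$, so whenever $S_u=S$,
$$\Pr(\text{step }u+1\text{ turns a black line white}\mid\text{history up to }u)\geq q\,h_u(S)/N.\tag{9}$$

Keep $S$ fixed and put
$$H_u=\max_\pi\sum_{x\in S,\ y\notin S}(A^{(u)})^\pi(x,y).$$
This depends on the steps up to time $u$, and not on the choices after time $t$. Lemma 3 gives $H_{u+1}\leq KH_u$, and (2) gives $h_u(S)\leq\kappa^{-N}H_u$. So with $K_1=(K/\kappa)^N$ we have
$$h_{u+j}(S)\leq K_1H_u\qquad(0\leq j\leq N).\tag{10}$$
Put $\eta=\alpha/(4NKK_1)$.

Suppose first that $H_t>\eta$. In forming $(A^{(t)})^\pi$ each factor is at most $(\theta\kappa^N)^{-1}$, and each entry is multiplied at most twice. Hence $h_t(S)\geq(\theta\kappa^N)^2\eta$. By (9), the next step reduces the black set with probability bounded below. All fitted lines then have sum at least $\kappa\theta$, and the induction hypothesis applies.

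Now suppose that $H_t\leq\eta$. Let $\tau>t$ be the first time at which $H_t+\cdots+H_\tau>\eta$, with $\tau=\infty$ if there is none. Given a sequence of steps with $\tau=\infty$, (4) and (10) show that with probability at least $1-K_1\eta/\alpha\geq3/4$ no colour ever changes. In that event $Z_t\leq K_1\eta$. This proves the claim if $\Pr(\tau=\infty)\geq1/2$. We may therefore assume that
$$\sum_{u\geq t}\mathbb E\big(H_u\mathbf 1_{u\leq\tau}\big)\geq\eta/2.\tag{11}$$

If $t\leq u\leq\tau$, then $H_u\leq K\eta$. By (4) and (10), given the steps, the probability of a change of colour in steps $t+1,\ldots,u+m$ is then at most
$$K_1\eta/\alpha+NK_1K\eta/\alpha\leq1/2.$$
For $u\geq t$, let $G_u$ be the event that all of the following hold:

- $u\leq\tau$;
- steps $u+1,\ldots,u+m$ visit the fitted lines in an order attaining the maximum $H_u$;
- no colour changes in steps $t+1,\ldots,u+m$;
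- step $u+m+1$ turns a black line white.

The second condition implies $h_{u+m}(S)\geq H_u/K$, by Lemma 3. So (9) gives
$$\Pr(G_u)\geq\frac{q^{N+1}}{2NK}\,\mathbb E\big(H_u\mathbf 1_{u\leq\tau}\big).$$
The events $G_u$ are disjoint, because on $G_u$ the first change occurs at step $u+m+1$. By (11) their union has probability at least $q^{N+1}\eta/(4NK)$.

On $G_u$ the terms of $Z_t$ up to time $u+m$ add up to at most $K_1\eta+(N+1)N^2$. At time $u+m+1$ there are fewer than $n$ black lines, and every fitted line has sum at least $\alpha\kappa^N$. The induction hypothesis, applied at that time, completes the proof.

*Proof of Theorem 3.* Make the calculation of Proposition 1 for each sequence of steps, with $\tilde s_t=s_t$. Taking expectations and applying Proposition 7 to each initial matrix $A[\lambda z]$ gives (i).

For (ii) we use the familiar device of backward iteration (see [8]). Extend the steps to an independent, identically distributed sequence indexed by all integers, and let $\Psi_t$ be the map effected by step $t$. The matrix
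$$B_n=\Psi_0\Psi_{-1}\cdots\Psi_{-n+1}(A)$$
has the law of $A^{(n)}$. Now $B_n$ and $B_{n+1}$ arise by applying the same $n$ steps to $A$ and to $\Psi_{-n}(A)$. The latter matrix is independent of these steps, and its law does not depend on $n$. It has the form $A[z]$, with $\|z\|$ bounded in terms of $A$ and $\alpha$. Hence (i) gives
$$\sum_n\mathbb E\|B_{n+1}-B_n\|<\infty.$$
So $B_n$ converges almost surely to a matrix $Q$, and $A^{(n)}$ converges to $Q$ in distribution. By (i), equivalent initial matrices give the same law.

For (iii), put $Q_t=\lim_n\Psi_t\Psi_{t-1}\cdots\Psi_{-n}(A)$. This is a stationary sequence with $Q_0=Q$. Almost surely every fitted line was visited at some finite time before $t$, so $Q_t$ is admissible by (2). By continuity $Q_t=\Psi_t(Q_{t-1})$, and thus all the $Q_t$ have the same pattern. This pattern is a shift-invariant function of an independent, identically distributed sequence, so it is almost surely constant.

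By Lemma 2(a), $Q_0$ is almost surely equivalent to $A'$. It is also independent of the steps with $t\geq1$. Applying (i) conditionally on $Q_0$, we find that the distance between $Q_t$ and the run from $A'$ tends to zero almost surely. This proves (iii).

We close with three remarks.

First, the pattern of $Q$ in Theorem 1 need not be determined by the schedule and the pattern of $A$, even if each line has only one target. Denote rows by $r_i$ and columns by $c_j$. Give every row the target $1$, give the columns the targets $2,2,3$, and repeat the order
$$r_1,\ c_1,\ r_1,\ c_1,\ r_2,\ c_2,\ r_2,\ c_2,\ r_3,\ c_3.$$
For small $\varepsilon>0$ consider the two matrices
$$\begin{pmatrix}2&\varepsilon&0\\ \varepsilon&2&0\\ 1&0&1\end{pmatrix},\qquad
\begin{pmatrix}\varepsilon&2&0\\ 1&\varepsilon&0\\ 1&0&1\end{pmatrix}.$$
Let $X_\varepsilon$ be the upper left $2\times2$ block of either, and run it by itself with the first eight steps as period. Then $X_0$ is fixed. In each period its columns are multiplied by $\rho$ and its rows by $1/\rho$, where $\rho=4$ in the first case and $\rho=2$ in the second. All four growth rates at $X_0$ are zero. So (6), with $z=\ell_{X_\varepsilon}-\ell_{X_0}$, shows that the limit $Y$ obtained from $X_\varepsilon$ is within $O(\varepsilon)$ of $X_0$.

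By Theorem 1(ii), the cell $(3,1)$ of the full matrix vanishes in the limit if and only if the direct sum $Y\oplus(3)$ is an equilibrium. This holds exactly when that cell has non-positive growth rate there. The rate is $\log(\rho/3)+O(\varepsilon)$. So the cell survives for the first matrix and vanishes for the second.

Secondly, Theorem 1 gives limit cycles for a class of MART iterations not presented as matrix problems. Let a positive measure on a finite set be rescaled periodically on non-empty subsets $U_1,\ldots,U_n$, so as to give them prescribed positive masses. Suppose that no point lies in more than two of the subsets. Form a symmetric matrix with indices $0,\ldots,n$ and zero diagonal. For distinct $i,j\geq1$ its $(i,j)$ entry is the mass of $U_i\cap U_j$, and its $(i,0)$ entry is the mass of the points lying in $U_i$ alone. Rescaling $U_i$ amounts to fitting row $i$ and then column $i$, with row and column $0$ left free. Points that belong to the same subsets keep their proportions. Hence the iteration tends to a limit cycle, with error $O(1/k)$ after $k$ periods, whether or not the prescribed masses are consistent.

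Finally, we have made no attempt to obtain good constants, and those given by the inductions in Propositions 2 and 7 are very large. The arguments say nothing about deterministic schedules with unbounded gaps.

## References

1. E. Aas, "Limit points of the iterative scaling procedure", *Ann. Oper. Res.*, 215 (2014), 15–23.
2. A. Baradat and E. Ventre, "Convergence of the Sinkhorn algorithm when the Schrödinger problem has no solution", arXiv:2207.02977.
3. J. Brossard and C. Leuridan, "Iterated proportional fitting procedure and infinite products of stochastic matrices", *Séminaire de Probabilités XLIX* (Springer, 2018); arXiv:1606.09126.
4. C. L. Byrne, *Iterative algorithms in inverse problems*, lecture notes (University of Massachusetts Lowell, 2006).
5. B. Chazelle, "A sharp bound on the $s$-energy and its applications to averaging systems", arXiv:1802.01207.
6. I. Csiszár, "$I$-divergence geometry of probability distributions and minimization problems", *Ann. Probab.*, 3 (1975), 146–158.
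7. W. E. Deming and F. F. Stephan, "On a least squares adjustment of a sampled frequency table when the expected marginal totals are known", *Ann. Math. Stat.*, 11 (1940), 427–444.
8. P. Diaconis and D. Freedman, "Iterated random functions", *SIAM Rev.*, 41 (1999), 45–76.
9. C. Gietl and F. P. Reffel, "Accumulation points of the iterative proportional fitting procedure", *Metrika*, 76 (2013), 783–798.
10. J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems", *IEEE Trans. Automat. Control*, 58 (2013), 214–218.
11. R. A. Holley and T. M. Liggett, "Ergodic theorems for weakly interacting infinite systems and the voter model", *Ann. Probab.*, 3 (1975), 643–663.
12. O. Pretzel, "Convergence of the iterative scaling procedure for non-negative matrices", *J. London Math. Soc.* (2), 21 (1980), 379–384.
13. Z. Qu, A. Galichon, W. Gao and J. Ugander, "On Sinkhorn's algorithm and choice modeling", *Oper. Res.* (2025).
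14. R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices", *Pacific J. Math.*, 21 (1967), 343–348.
15. G. Wang, "Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis", arXiv:2606.28973.
16. G. Wang, "Effective dynamics of the Sinkhorn algorithm in the regime of low entropy regularization", arXiv:2607.00665.
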